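# A short proof of asymptotic normality for decorrelated score subsampling in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the main theorem of Gao, Wang and Lian (2024). It states that, in a generalized linear model, the decorrelated score estimator based on $r\le n$ draws from $n$ observations is $\sqrt r$-consistent for the full data estimator and conditionally asymptotically normal. The estimator is taken to be the root nearest to the initial estimate. One error functional controls both the initial fits and the remainder of the score, so a single argument covers the low-dimensional and high-dimensional cases. We assume bounded covariate coordinates and linear predictors, a population Gram matrix bounded below, sampling probabilities of order at least $1/n$ and suitable tuning. The dimension $p$ and sparsity $s$ must satisfy $s\log p=o(\sqrt r)$ and $p\log p=o(\sqrt n)$. These conditions follow from the original hypotheses and tuning, and they also allow $p\gg r$.

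**Keywords** asymptotic normality, decorrelated score subsampling, high-dimensional inference, massive data

**MSC(2020)** 62R07, 62F12, 62J12

## 1 Introduction

When a dataset is too large to be fitted at an acceptable cost, one may fit a small weighted subsample instead. It is then important to know how far the result lies from the full data fit. Suppose that the observations $(y_i,x_i)$, $i=1,\dots,n$, are independent copies of $(y,x)$, which follows the generalized linear model (GLM)

$$f(y\mid x)=h(y)\exp\{y\beta_0^{\mathrm T}x-\psi(\beta_0^{\mathrm T}x)\},\qquad \beta_0^{\mathrm T}x=\theta_0^{\mathrm T}z+\gamma_0^{\mathrm T}u. \tag{1.1}$$

Here $x=(z^{\mathrm T},u^{\mathrm T})^{\mathrm T}\in\mathbb R^p$. The target $\theta_0$ has fixed dimension $d$, and the nuisance parameter $\gamma_0$ has dimension $q=p-d\ge1$.

In fixed dimension, Wang et al. [11] and Ai et al. [1] obtained conditional limit laws for logistic regression and GLMs, and Wang et al. [12] treated general M-estimators. Ning and Liu [7] introduced the decorrelated score for inference with many nuisance parameters. Gao et al. [5] combined these two lines of work. Their main theorem [5, Theorems 3.6, 3.8, 3.13 and 3.14] gives the rate and conditional limit law of the subsample estimator, and their optimal sampling probabilities are derived from it. Later, Shao et al. [8] proved unconditional results for response-free sampling by martingale methods, and Fu and Jiang [4] studied one-step corrections under uniform Poisson sampling.

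The proof in [5] expands the score about the full data fit. It estimates the projection matrix, two Jacobian blocks and the score, once for small $q$ and again for large $q$. It also imports the consistency of the weighted likelihood estimator and the convergence rates of the full data fit. Since that fit is not sparse, the lasso errors satisfy the usual cone conditions only approximately.

We expand about the population parameter instead. Our contributions are as follows.

(1) We prove the theorem from one concentration bound, one convexity argument and one Taylor inequality. The convexity argument treats the penalized, unpenalized and full data fits alike, and the quantity it bounds is exactly the one that controls the Taylor remainder. We evaluate the expansion at the subsample fit and at the full data fit, and subtract. The proof needs no cone, no estimated Jacobian and no earlier theorem about an estimator. Its external tools are Bernstein's inequality, Brouwer's theorem and Lyapunov's central limit theorem.

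(2) The argument works under weaker hypotheses, namely the boundedness, eigenvalue, sampling, growth and tuning conditions in Assumptions 3.1–3.5. The high-dimensional hypotheses of [5], as printed, force $p$ to stay bounded. Ours include that case and also allow $p\gg r$.

The individual devices are known, and our contribution is their arrangement. The second-order remainder of the decorrelated score comes from Ning and Liu [7]. Localization by convexity and joint control of the prediction and $\ell_1$ errors are taken from van de Geer [9] and Bühlmann and van de Geer [3, Chapter 6], where Gram matrices are also compared entrywise. Loh and Wainwright [6] absorb a squared $\ell_1$ error on an $\ell_1$ ball, as we do. Locating a root by Brouwer's theorem goes back at least to Aitchison and Silvey [2].

Section 2 recalls the estimator. Section 3 states the theorem, and Section 4 applies it to optimal subsampling. Section 5 concludes. The proofs are in Appendix A.

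## 2 Methodology

Write $\mathcal F_n$ for the full data, $\|\cdot\|$ for the Euclidean or operator norm, and $a^{\otimes2}=aa^{\mathrm T}$. For a vector, $\|\cdot\|_1$ is the $\ell_1$ norm. For a matrix, it is the sum of the Euclidean norms of the columns. The exponential family in (1.1) is fixed and nondegenerate, with natural parameter space $\Theta$, and $\psi=+\infty$ outside $\Theta$. The law of $x$, its dimension and $\beta_0$ may depend on $n$. Limits are taken as $r\to\infty$ with $r\le n$; the algorithm in [5] takes $r\ll n$.

### 2.1 Review of decorrelated score subsampling

Draw $r$ observations with replacement, using probabilities $\pi_i>0$ that may depend on $\mathcal F_n$. With stars marking the sampled values, put

$$\mathbb P_nf=\frac1n\sum_{i=1}^nf(y_i,x_i),\qquad \mathbb P^*f=\frac1r\sum_{i=1}^r\frac{f(y_i^*,x_i^*)}{n\pi_i^*},\qquad \ell_\beta=\psi(\beta^{\mathrm T}x)-y\beta^{\mathrm T}x.$$

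The full data estimator $\beta_F=(\theta_F^{\mathrm T},\gamma_F^{\mathrm T})^{\mathrm T}$ and the $d\times q$ projection matrix are

$$\beta_F=\arg\min_\beta\mathbb P_n\ell_\beta,\qquad W_F=\arg\min_W\mathbb P_n\{\ddot\psi(\beta_F^{\mathrm T}x)\|z-Wu\|^2\}. \tag{2.1}$$

The initial subsample estimators $\hat\beta=(\hat\theta^{\mathrm T},\hat\gamma^{\mathrm T})^{\mathrm T}$ and $\hat W$ are any minimizers of

$$\mathbb P^*\ell_\beta+\lambda_1\|\beta\|_1\qquad\text{and}\qquad \mathbb P^*\{\ddot\psi(\hat\beta^{\mathrm T}x)\|z-Wu\|^2\}+\lambda_2\|W\|_1, \tag{2.2}$$

respectively. The low-dimensional procedure of [5] is the case $\lambda_1=\lambda_2=0$. The final estimator $\tilde\theta$ solves

$$S^*(\theta,\hat\gamma,\hat W)=0,\qquad\text{where}\quad S^*(\theta,\gamma,W)=\mathbb P^*[\{\dot\psi(\theta^{\mathrm T}z+\gamma^{\mathrm T}u)-y\}(z-Wu)]. \tag{2.3}$$

### 2.2 Choice of the root

We take $\tilde\theta$ to be a root of (2.3) nearest to $\hat\theta$. The results also hold for any other consistent choice of root.

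**Remark 2.1.** Some such convention is necessary, and it is implicit in [5]. Consider unpenalized Poisson regression with $(z,u)$ uniform on $\{(1,1),(2,3)\}$. Put $t=\exp(\theta-\hat\theta)$ and $a_k=\mathbb P^*\{\exp(\hat\beta^{\mathrm T}x)(z-\hat Wu)I(z=k)\}$. The normal equation for $\hat W$ reads $a_1+3a_2=0$, so

$$S^*(\theta,\hat\gamma,\hat W)=a_1(t-1)+a_2(t^2-1)=a_2(t-1)(t-2).$$

Thus both $\hat\theta$ and $\hat\theta+\log2$ are roots.

## 3 Asymptotic properties

In this section, we state the theorem and then recover the original version. Let

$$w=\ddot\psi(\beta_0^{\mathrm T}x),\quad W_0=\mathrm E(wzu^{\mathrm T})\{\mathrm E(wu^{\otimes2})\}^{-1},\quad M=\max_i(n\pi_i)^{-1},\quad \tau=\sqrt{\log p/r}.$$

All constants below, and the interval $K$, are independent of $n$.

**Assumption 3.1.** *Almost surely, $\|x\|_\infty\le L$, $\|W_0u\|\le L$ and $\beta_0^{\mathrm T}x\in K$, where $K$ is a compact interval in the interior of $\Theta$.*

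**Assumption 3.2.** *The smallest eigenvalue of $\mathrm E(x^{\otimes2})$ is at least $c_0>0$.*

**Assumption 3.3.** *$M=O_{\mathrm P}(1)$.*

**Assumption 3.4.** *For some $1\le s\le p$, the vector $\beta_0$ has at most $s$ nonzero entries and $W_0$ has at most $s$ nonzero columns. Moreover, $s\log p=o(\sqrt r)$ and $p\log p=o(\sqrt n)$.*

**Assumption 3.5.** *The parameters $\lambda_1,\lambda_2\ge0$ are $O_{\mathrm P}(\tau)$, and one of the following holds:*

(a) *$s=p$;*

(b) *$p\to\infty$ and $\lambda_1,\lambda_2\ge AM\tau$, for a sufficiently large constant $A$ depending only on $d,L,K$ and $\psi$.*

Assumptions 3.1 and 3.2 are customary for high-dimensional GLMs (see, e.g., [4, 7]). Case (a) requires neither sparsity nor a penalty. Case (b) permits, for example, $p=r^2$, $n=r^5$ and $s\asymp r^{1/3}$.

Put $g=\{y-\dot\psi(\beta_F^{\mathrm T}x)\}(z-W_Fu)$, and let $g_i$ be its value at the $i$-th observation. As in [5], define

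$$J=\mathbb P_n\{\ddot\psi(\beta_F^{\mathrm T}x)(z-W_Fu)z^{\mathrm T}\},\qquad V_c=\frac1{rn^2}\sum_{i=1}^n\frac{g_i^{\otimes2}}{\pi_i},\qquad V=J^{-1}V_cJ^{-1}.$$

**Theorem 3.6.** *Under Assumptions 3.1–3.5, the estimators of Section 2 exist and $V$ is positive definite with probability tending to one. Furthermore:*

(i) *$\tilde\theta-\theta_F=O_{\mathrm P}(r^{-1/2})$. There is a constant $C$ such that, for each $\epsilon\in(0,1)$ and $\Delta_\epsilon=C\sqrt{M/\epsilon}$, with probability tending to one,*

$$\mathrm P(\|\tilde\theta-\theta_F\|\ge r^{-1/2}\Delta_\epsilon\mid\mathcal F_n)<\epsilon.$$

(ii) *The conditional law of $V^{-1/2}(\tilde\theta-\theta_F)$ given $\mathcal F_n$ converges weakly to $N(0,I)$ in probability.*

We now turn to the original hypotheses. In both cases, Gao et al. [5, Assumptions 3.1–3.5] assume that $\|x\|\le L$, that $M=O_{\mathrm P}(1)$ and that $J$ has a positive definite limit in probability. Their compactness conditions give $\beta_0^{\mathrm T}x\in K$. When the law varies with $n$, these conditions are understood uniformly in $n$, as they are in the proofs of [5].

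For large $q$, they add sparsity, restricted strong convexity and a restricted eigenvalue condition [5, Assumptions 3.10–3.12]. The second of these requires, for a constant $\kappa>0$ and every $\mathcal S\subset\{1,\dots,p\}$,

$$\mathbb P^*(\ell_{\beta_0+b}-\ell_{\beta_0}-b^{\mathrm T}\nabla\ell_{\beta_0})\ge\kappa\|b\|^2\quad\text{whenever }\|b_{\mathcal S^c}\|_1\le\alpha\|b_{\mathcal S}\|_1. \tag{3.1}$$

Their proofs take $\lambda_1=\tau$ and $\lambda_2=O(\sqrt{\log q/r})$.

**Corollary 3.7** ([5, Theorems 3.6, 3.8, 3.13 and 3.14])**.** *Under [5, Assumptions 3.1–3.5], the conclusions of Theorem 3.6 hold in each of the following cases:*

(i) *the law of $(y,x)$ is fixed and $\lambda_1=\lambda_2=0$;*

(ii) *condition (3.1) holds with probability tending to one, and $\lambda_1,\lambda_2=O(\tau)$.*

**Remark 3.8.** The proof of the corollary shows that (3.1) and $\|x\|\le L$ force $p$ to be bounded. This is why we prove the more general Theorem 3.6. For unbounded $p$, the condition $p\log p=o(\sqrt n)$ quantifies the premise $n\gg p$ of [5]. It is also implicit in the proof of [5, Lemma A.2], where a term of order $p/\sqrt n$ is absorbed into one of order $s\log p/r$. Remark A.4 treats the variant in which curvature is assumed only on the cones of the true supports.

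## 4 Optimal subsampling strategies

### 4.1 Optimal probabilities

Let $T=J^{-1}$ for A-optimality and $T=I$ for L-optimality. The Cauchy–Schwarz inequality gives $r\,\mathrm{tr}(TV_cT)\ge(\mathbb P_n\|Tg\|)^2$, with equality at $\pi_i^{\mathrm{opt}}\propto\|Tg_i\|$. Terms with $g_i=0$ are omitted. This is the argument of [5, Theorems 4.1 and 4.2], and it needs no simplification. Write $V_{\mathrm{opt}}$ for the value of $V$ at $\pi^{\mathrm{opt}}$.

### 4.2 Two-step algorithm

Compute $\hat\beta$ and $\hat W$ from a uniform pilot subsample of size $r_1\le n$. Substitute them for $\beta_F$ and $W_F$ in $\pi^{\mathrm{opt}}$ to obtain $\hat\pi$. Keeping these pilot estimates, solve (2.3) on a second subsample of size $r$ drawn with probabilities $\hat\pi$.

**Corollary 4.1.** *Suppose that Assumptions 3.1–3.5 hold for the pilot subsample, that $\sqrt r\,s\log p/\min(r_1,r)\to0$, and that $\hat\pi$ satisfies Assumption 3.3. Then Theorem 3.6 holds for the two-step estimator, with $V_{\mathrm{opt}}$ in place of $V$.*

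This corresponds to [5, Theorems 4.5 and 4.6], except that the proof in [5] asserts that the bound on $\hat\pi$ holds automatically. We keep it as a hypothesis, because $n\hat\pi_i$ is close to zero whenever the $i$-th pilot residual is.

## 5 Conclusions

Under Assumptions 3.1–3.5, the subsample fit and the full data fit lie in a common neighbourhood of the population parameter. On that neighbourhood the decorrelated score equals an affine function of $\theta$ alone, up to $o_{\mathrm P}(r^{-1/2})$. This yields the rate and the limit law together, in both low and high dimensions. We have not treated misspecified models or sampling probabilities that violate Assumption 3.3.

## References

1. Ai M Y, Yu J, Zhang H M, et al. Optimal subsampling algorithms for big data regressions. Statist Sinica, 2021, 31: 749–772
2. Aitchison J, Silvey S D. Maximum-likelihood estimation of parameters subject to restraints. Ann Math Statist, 1958, 29: 813–828
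3. Bühlmann P, van de Geer S. Statistics for High-Dimensional Data: Methods, Theory and Applications. Heidelberg: Springer, 2011
4. Fu B, Jiang D D. Unifiedly efficient inference on all-dimensional targets for large-scale GLMs. arXiv:2511.06070, 2025
5. Gao J Z, Wang L, Lian H. Optimal decorrelated score subsampling for generalized linear models with massive data. Sci China Math, 2024, 67: 405–430
6. Loh P-L, Wainwright M J. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. J Mach Learn Res, 2015, 16: 559–616
7. Ning Y, Liu H. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. Ann Statist, 2017, 45: 158–195
8. Shao Y J, Wang L, Lian H. Optimal decorrelated score subsampling for high-dimensional generalized linear models under measurement constraints. J Comput Graph Stat, published online, 2024
9. van de Geer S. High-dimensional generalized linear models and the lasso. Ann Statist, 2008, 36: 614–645
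10. Vershynin R. High-Dimensional Probability. Cambridge: Cambridge University Press, 2018
11. Wang H Y, Zhu R, Ma P. Optimal subsampling for large sample logistic regression. J Amer Statist Assoc, 2018, 113: 829–844
12. Wang J, Zou J H, Wang H Y. Sampling with replacement vs Poisson sampling: A comparative study in optimal subsampling. arXiv:2205.08588, 2022

## Appendix A

The letters $c$ and $C$ denote positive constants that may differ between occurrences, and "w.h.p." means with probability tending to one. Put

$$e=y-\dot\psi(\beta_0^{\mathrm T}x),\qquad v=z-W_0u,\qquad J_0=\mathrm E(wv^{\otimes2}).$$

The model and the definition of $W_0$ give

$$\mathrm E(e\mid x)=0,\qquad \mathrm E(e^2\mid x)=w,\qquad \mathrm E(wvx^{\mathrm T})=(J_0,0). \tag{A.1}$$

Fix $\delta\in(0,1]$ such that the closed $L\delta$-neighbourhood of $K$ lies in the interior of $\Theta$. On this neighbourhood, $c\le\ddot\psi\le C$ and $|\dddot\psi|\le C$. Since $v=(I,-W_0)x$, Assumptions 3.1 and 3.2 give $\|v\|\le C$ and $cI\preceq J_0\preceq CI$.

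Identify $\beta$ with the row $\beta^{\mathrm T}$ and $W$ with $(0,W)$, so that both are matrices with $p$ columns. For such a matrix $D$, define

$$Q(D)=\mathrm{tr}\{D\,\mathrm E(x^{\otimes2})D^{\mathrm T}\},\qquad \mathcal E(D)=Q(D)+\tau\|D\|_1.$$

Let $\zeta$ be the largest absolute entry of $(\mathbb P^*-\mathrm E)f$ as $f$ ranges over $ex$, $wvx^{\mathrm T}$ and $x^{\otimes2}$. Expanding the square shows that

$$\big|\mathbb P^*\|Dx\|^2-Q(D)\big|\le\zeta\|D\|_1^2\le\zeta\|D\|_1\qquad\text{if }\|D\|_1\le\delta. \tag{A.2}$$

Define $\zeta_n$ in the same way with $\mathbb P_n$ in place of $\mathbb P^*$, and let $\tau_n=\sqrt{\log p/n}$.

**Lemma A.1.** *Under Assumptions 3.1–3.4, $\zeta=O_{\mathrm P}(\tau)$, $\zeta_n=O_{\mathrm P}(\tau_n)$ and $\mathbb P^*(ev)=O_{\mathrm P}(r^{-1/2})$. If $p\to\infty$, then $\zeta\le CM\tau$ w.h.p.*

*Proof.* We use Bernstein's inequality in the following form [10, Sections 2.7 and 2.8]. If $X_1,\dots,X_m$ are i.i.d. and $\mathrm E|X_1|^k\le k!\,C^k$ for all $k\ge1$, then $\mathrm P(|\bar X-\mathrm EX_1|>t)\le2\exp(-cmt^2)$ for $0<t\le1$, where $c$ depends only on $C$.

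With $\eta=\beta_0^{\mathrm T}x\in K$, we have $\log\mathrm E\{\exp(te)\mid x\}=\psi(\eta+t)-\psi(\eta)-t\dot\psi(\eta)$. Hence $\mathrm E\exp(2c|e|)\le C$. By Chebyshev's inequality, the event $\Omega_n=\{\mathbb P_n\exp(c|e|)\le C\}$ holds w.h.p.

Let $f$ be a nonrandom function with $|f|\le C(1+|e|)$. Then $\mathrm E|f|^k\le k!\,C^k$, and the same bound holds for $\mathbb P_n|f|^k$ on $\Omega_n$. Given $\mathcal F_n$, the variable $\mathbb P^*f/M$ is an average of $r$ i.i.d. terms with mean $\mathbb P_nf/M$. Their $k$-th absolute moment is at most $\mathbb P_n|f|^k$, since $M\ge1$. Applying Bernstein's inequality to $(\mathbb P^*-\mathbb P_n)f$ and to $(\mathbb P_n-\mathrm E)f$ gives

$$\mathrm P\{|(\mathbb P^*-\mathrm E)f|>2Mt,\ \Omega_n\}\le4\exp(-crt^2),\qquad 0<t\le1.$$

Taking $t=a/\sqrt r$ with $a$ large proves the claim for $ev$. Taking $t=a\tau$ and summing over at most $2p^2$ entries gives $\mathrm P(\zeta>2aM\tau,\ \Omega_n)\le8p^{2-ca^2}$, which proves both claims for $\zeta$. The same union bound for $(\mathbb P_n-\mathrm E)f$, with $t=a\tau_n$, handles $\zeta_n$. □

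**Lemma A.2.** *Under Assumptions 3.1–3.5, the minimizers in (2.1) and (2.2) exist w.h.p. Each of the four errors*

$$D=\hat\beta-\beta_0,\quad \hat W-W_0,\quad \beta_F-\beta_0,\quad W_F-W_0$$

*satisfies $\mathcal E(D)=o_{\mathrm P}(r^{-1/2})$, and hence $\|D\|_1=o_{\mathrm P}(1)$.*

*Proof.* Write either criterion in (2.2) as $F(B)+\lambda\|B\|_1$, with $F$ convex and population parameter $B_0$. We verify below that, w.h.p.,

$$F(B_0+D)-F(B_0)\ge cQ(D)-C\zeta\|D\|_1-R\qquad\text{for all }\|D\|_1\le\delta, \tag{A.3}$$

where $0\le R=O_{\mathrm P}(s\tau^2)$ does not depend on $D$.

Let $\mathcal D$ be the set of $D$ for which the criterion at $B_0+D$ is no larger than at $B_0$. This set is convex and contains $0$. Let $\mathcal S=\{1,\dots,p\}$ in case (a) of Assumption 3.5, and let $\mathcal S$ index the nonzero columns of $B_0$ in case (b). Put $\mu=C\zeta+\tau$. For $D\in\mathcal D$ with $\|D\|_1\le\delta$, (A.3) and the triangle inequality give

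$$cQ(D)+\tau\|D\|_1\le(\lambda+\mu)\|D_{\mathcal S}\|_1-(\lambda-\mu)\|D_{\mathcal S^c}\|_1+R. \tag{A.4}$$

The middle term on the right can be dropped: in case (a) it vanishes, and in case (b) Lemma A.1 gives $\lambda\ge2\mu$ w.h.p. By Assumption 3.2, $\|D_{\mathcal S}\|_1\le\{sQ(D)/c_0\}^{1/2}$. Young's inequality therefore yields

$$\mathcal E(D)\le C\{s(\lambda+\mu)^2+R\}=O_{\mathrm P}(s\tau^2)=o_{\mathrm P}(r^{-1/2}). \tag{A.5}$$

In particular, $\|D\|_1=O_{\mathrm P}(s\tau)=o_{\mathrm P}(1)$ uniformly over these $D$. So w.h.p. $\mathcal D$ has no point with $\|D\|_1=\delta$, and by convexity it lies inside that ball. Thus $\mathcal D$ is compact, a minimizer exists, and every minimizer satisfies (A.5).

To verify (A.3) for $\beta$, put $t=(\beta-\beta_0)^{\mathrm T}x$. Taylor's formula gives

$$\ell_\beta-\ell_{\beta_0}\ge ct^2-et.$$

Applying $\mathbb P^*$ and using (A.1) and (A.2), we obtain (A.3) with $R=0$. Hence (A.5) holds for $\hat\beta-\beta_0$.

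For $W$, put $h=(W-W_0)u$, $\hat w=\ddot\psi(\hat\beta^{\mathrm T}x)$ and $\hat t=(\hat\beta-\beta_0)^{\mathrm T}x$. W.h.p., $\hat w\ge c$ and $|\hat w-w|\le C|\hat t|$, so

$$\hat w(\|v-h\|^2-\|v\|^2)=\hat w\|h\|^2-2\hat wv^{\mathrm T}h\ge c\|h\|^2-2wv^{\mathrm T}h-C\hat t^{\,2}.$$

Applying $\mathbb P^*$ in the same way gives (A.3) with $R=C\,\mathbb P^*\hat t^{\,2}$. This is $O_{\mathrm P}(s\tau^2)$ by (A.2) and the bound for $\hat\beta$.

Finally, (2.1) is case (a) of the same argument, with $(\mathbb P_n,\zeta_n,\tau_n,p,0)$ in place of $(\mathbb P^*,\zeta,\tau,s,\lambda)$. Since $p\tau_n\to0$, both full data errors satisfy $Q(D)+\tau_n\|D\|_1=O_{\mathrm P}(p\tau_n^2)$. Multiplying by $\tau/\tau_n\ge1$ gives $\mathcal E(D)=O_{\mathrm P}(p\log p/\sqrt{nr})=o_{\mathrm P}(r^{-1/2})$. □

**Lemma A.3.** *Under Assumption 3.1, whenever $\|\beta-\beta_0\|_1\le\delta$ and $\|W-W_0\|_1\le\delta$,*

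$$\|S^*(\theta,\gamma,W)-J_0(\theta-\theta_0)+\mathbb P^*(ev)\|\le C(1+\zeta/\tau)\{\mathcal E(\beta-\beta_0)+\mathcal E(W-W_0)\}.$$

*Proof.* Let $t$ and $h$ be as above. The difference $\dot\psi(\beta^{\mathrm T}x)-\dot\psi(\beta_0^{\mathrm T}x)$ is both $wt+O(t^2)$ and $O(|t|)$. Hence

$$\{\dot\psi(\beta^{\mathrm T}x)-y\}(v-h)=-ev+wvt+eh+O(t^2+\|h\|^2),$$

with a nonrandom implied constant. Apply $\mathbb P^*$. By (A.1),

$$\|\mathbb P^*(wvt)-J_0(\theta-\theta_0)\|\le\sqrt d\,\zeta\|\beta-\beta_0\|_1,\qquad \|\mathbb P^*(eh)\|\le\zeta\|W-W_0\|_1.$$

The remaining term is bounded by (A.2). □

*Proof of Theorem 3.6.* **Step 1 (the root).** Write $\hat S(\theta)=S^*(\theta,\hat\gamma,\hat W)$. For $\beta=(\theta^{\mathrm T},\hat\gamma^{\mathrm T})^{\mathrm T}$, we have $\mathcal E(\beta-\beta_0)\le2\mathcal E(\hat\beta-\beta_0)+C\|\theta-\hat\theta\|^2+\tau^2$. The three lemmas therefore give, uniformly over $\|\theta-\hat\theta\|_1\le\delta/2$,

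$$\hat S(\theta)=J_0(\theta-\theta_0)-\mathbb P^*(ev)+O_{\mathrm P}(1)\|\theta-\hat\theta\|^2+o_{\mathrm P}(r^{-1/2}). \tag{A.6}$$

Also, $\|\hat\theta-\theta_0\|^2\le Q(\hat\beta-\beta_0)/c_0=o_{\mathrm P}(r^{-1/2})$. Hence, uniformly on the ball $\|\theta-\hat\theta\|\le r^{-1/4}$,

$$\theta-J_0^{-1}\hat S(\theta)=\theta_0+O_{\mathrm P}(r^{-1/2})=\hat\theta+o_{\mathrm P}(r^{-1/4}).$$

W.h.p. this continuous map sends the ball into itself, and then it has a fixed point by Brouwer's theorem. A fixed point is a root of $\hat S$, so the nearest root exists and is consistent.

For any consistent root $\tilde\theta$, (A.6) gives $\|\tilde\theta-\hat\theta\|\le o_{\mathrm P}(r^{-1/4})+o_{\mathrm P}(1)\|\tilde\theta-\hat\theta\|$. Thus $\|\tilde\theta-\hat\theta\|^2=o_{\mathrm P}(r^{-1/2})$.

**Step 2 (subtraction).** Evaluate (A.6) at $\tilde\theta$, and evaluate Lemma A.3 at $(\beta_F,W_F)$ using Lemma A.2:

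$$\begin{aligned}0&=J_0(\tilde\theta-\theta_0)-\mathbb P^*(ev)+o_{\mathrm P}(r^{-1/2}),\\ -\mathbb P^*g&=J_0(\theta_F-\theta_0)-\mathbb P^*(ev)+o_{\mathrm P}(r^{-1/2}).\end{aligned}$$

Subtracting gives

$$\tilde\theta-\theta_F=J_0^{-1}\mathbb P^*g+o_{\mathrm P}(r^{-1/2}). \tag{A.7}$$

**Step 3 (the limit law).** By Lemma A.2, $(\beta_F-\beta_0)^{\mathrm T}x$ and $(W_F-W_0)u$ are $o_{\mathrm P}(1)$ uniformly over the data. In particular, $\|g-ev\|\le o_{\mathrm P}(1)(1+|e|)$. Chebyshev's inequality and (A.1) now give

$$J=J_0+o_{\mathrm P}(1),\qquad \mathbb P_ng^{\otimes2}=J_0+o_{\mathrm P}(1),\qquad \mathbb P_n\|g\|^3=O_{\mathrm P}(1). \tag{A.8}$$

Given $\mathcal F_n$, the vector $\mathbb P^*g$ is the average of the i.i.d. vectors $\xi_k=g_k^*/(n\pi_k^*)$, $k=1,\dots,r$. Their mean is $\mathbb P_ng=0$, by the likelihood equation for $\beta_F$. Their covariance is $rV_c\preceq M\,\mathbb P_ng^{\otimes2}$, and their third absolute moment is at most $M^2\mathbb P_n\|g\|^3$. For a unit vector $a$, two applications of the Cauchy–Schwarz inequality give

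$$(ra^{\mathrm T}V_ca)^{1/2}\ge\mathrm E(|a^{\mathrm T}\xi_1|\mid\mathcal F_n)=\mathbb P_n|a^{\mathrm T}g|\ge\frac{\{\mathbb P_n(a^{\mathrm T}g)^2\}^2}{\mathbb P_n\|g\|^3}. \tag{A.9}$$

Consequently, $\|(rV)^{-1}\|=O_{\mathrm P}(1)$ and $r\,\mathrm{tr}(V)\le CM$ w.h.p. Also, $\mathbb P^*g=O_{\mathrm P}(r^{-1/2})$, so we may replace $J_0$ by $J$ in (A.7).

By Markov's inequality, an $o_{\mathrm P}(1)$ term also tends to zero in conditional probability given $\mathcal F_n$. Chebyshev's inequality therefore bounds the conditional probability in (i) by $4r\,\mathrm{tr}(V)/\Delta_\epsilon^2+o_{\mathrm P}(1)$. This proves (i).

For (ii), write

$$V^{-1/2}(\tilde\theta-\theta_F)=\frac1{\sqrt r}\sum_{k=1}^r(rV)^{-1/2}J^{-1}\xi_k+o_{\mathrm P}(1).$$

Given $\mathcal F_n$, the summands are i.i.d. with mean zero, covariance $I$ and third absolute moment $O_{\mathrm P}(1)$. The Lyapunov ratio is thus $O_{\mathrm P}(r^{-1/2})$. Every subsequence has a further subsequence along which this ratio tends to zero almost surely, and Lyapunov's theorem applies along it. This proves (ii). □

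*Proof of Corollary 3.7.* It suffices to show that $p$ is bounded and Assumption 3.2 holds. Then $W_0$ is bounded, and the remaining assumptions hold with $s=p$.

In case (i), suppose that $a^{\mathrm T}x=0$ almost surely for some $a\ne0$. Then $\mathbb P_n\{\ddot\psi(\beta_F^{\mathrm T}x)x^{\otimes2}\}$ is always singular. But its nuisance block is invertible by the definition of $W_F$ in [5], and the Schur complement $J$ is positive definite w.h.p. This is a contradiction, so $\mathrm E(x^{\otimes2})$ is positive definite.

In case (ii), take $\mathcal S=\{1,\dots,p\}$ in (3.1) and let $b\to0$ along rays. Since $w\le C$, this gives $\mathbb P^*x^{\otimes2}\succeq cI$ w.h.p. The matrix $\mathbb P^*x^{\otimes2}$ is positive semidefinite with expectation $\mathrm E(x^{\otimes2})$, so $\mathrm E(x^{\otimes2})\succeq(c/2)I$ for large $n$. Taking traces gives $p\le2L^2/c$. □

This completes the proof of the main theorem. The rest of the appendix concerns the two supplementary statements.

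*Proof of Corollary 4.1.* Lemma A.1 holds for the second subsample, by conditioning on the pilot as well as on $\mathcal F_n$. By (A.5), the pilot errors satisfy $\mathcal E(D)=O_{\mathrm P}\{s\log p/\min(r_1,r)\}=o_{\mathrm P}(r^{-1/2})$. Steps 1–3 use nothing else about $\hat\beta$ and $\hat W$, so they prove the theorem with $V$ evaluated at $\hat\pi$. Averaging over the pilot will remove the extra conditioning once $V$ is replaced by $V_{\mathrm{opt}}$.

Put $\rho_i=n\pi_i^{\mathrm{opt}}$ and $\hat\rho_i=n\hat\pi_i$. The approximations leading to (A.8) hold for the pilot fit too, and (A.9) keeps $\mathbb P_n\|Tg\|$ away from zero in probability. Hence, uniformly in $i$, we have $|\hat\rho_i-\rho_i|\le o_{\mathrm P}(1)(1+|e_i|)$ and $\|g_i\|\le O_{\mathrm P}(1)\rho_i$. Since $1/\hat\rho_i\le M$,

$$r\|V_c(\hat\pi)-V_c(\pi^{\mathrm{opt}})\|\le\mathbb P_n\frac{\|g\|^2|\hat\rho-\rho|}{\rho\hat\rho}\le O_{\mathrm P}(1)\,\mathbb P_n(\|g\|\,|\hat\rho-\rho|)=o_{\mathrm P}(1).$$

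Both $rV$ and its inverse are $O_{\mathrm P}(1)$, so $V_{\mathrm{opt}}^{-1/2}V^{1/2}\to I$ in probability. □

**Remark A.4.** In case (b) of Assumption 3.5, one may replace Assumption 3.2 and the condition $p\log p=o(\sqrt n)$ by the following three conditions:

- [5, Assumptions 3.11 and 3.12] hold for the true supports only, with cone constants $3$ and $3d$;
- $J$ has a positive definite limit in probability;
- $\|\beta_F-\beta_0\|_1+\|W_F-W_0\|_1=o_{\mathrm P}(r^{-1/4})$.

The last condition gives the full data part of Lemma A.2, since $\mathcal E(D)\le L^2\|D\|_1^2+\tau\|D\|_1$. Then (A.8) gives $J_0\succeq cI$. The identity $J_0(\hat\theta-\theta_0)=\mathrm E(wvx^{\mathrm T})(\hat\beta-\beta_0)$ yields the bound $\|\hat\theta-\theta_0\|^2\le CQ(\hat\beta-\beta_0)$ needed in Step 1.

It remains to pass from (A.4) to (A.5). If $\|D_{\mathcal S^c}\|_1>3\|D_{\mathcal S}\|_1$, the right side of (A.4) is at most $R$, because $\lambda\ge2\mu$. Otherwise, let $a$ be the row of $D$ with the largest $\|a_{\mathcal S}\|_1$. This row lies in the relevant cone, and $\|D_{\mathcal S}\|_1\le d\|a_{\mathcal S}\|_1$. The cone conditions and (A.2) give

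$$\|D_{\mathcal S}\|_1^2\le Cs\|a\|^2\le Cs\,\mathbb P^*\|Dx\|^2\le Cs\{Q(D)+16\zeta\|D_{\mathcal S}\|_1^2\}.$$

Since $s\zeta=o_{\mathrm P}(1)$, we obtain $\|D_{\mathcal S}\|_1^2\le CsQ(D)$ w.h.p., and the rest of the proof is unchanged.
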